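# HOMOTOPY DUALITY FOR THE SUPREMIZATION OF DIFFERENCES OF W-CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singer's formula $\sup(h-f)(F)=\sup(f^W-h^W)(W)$, for $W$-convex $h$, says that the strict superlevel sets of the two objectives are empty at the same levels. We determine when they also have the same topology. If the evaluation $F\times W\to R$ is continuous on compact sets, we give a necessary and sufficient condition for the Lagrangian to identify their homotopy groups up to a given degree, for all proper abstract convex $f,h$. It holds in all degrees for proper lower semi-continuous convex functionals on any locally convex space, provided that graph topologies are used. We then consider twisted $C^1$ couplings of compact domains of $R^n$, and the coupling $-d^2/2$ on a closed Riemannian manifold. Here the two sets are homotopy equivalent for all abstract convex $f,h$ and all levels if and only if they are always simultaneously connected. This happens exactly when Loeper's condition from optimal transport holds, including its convexity requirement on the domains.

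## §1. Introduction

Let $F$ be a set and $W\subseteq R^F$ a non-empty family of functionals. A functional is *proper* if it has values in $R\cup\{+\infty\}$ and is finite somewhere. Let $\Gamma$ be the class of proper functionals on $F$ which are suprema of functionals $w+r$ ($w\in W$, $r\in R$). These are the *abstract convex* functionals. For $h\in\Gamma$ and proper $f$, we study the problems

$$(P)\quad \alpha=\sup_{y\in\operatorname{dom}f}\{h(y)-f(y)\},\qquad (Q)\quad \beta=\sup_{w\in\operatorname{dom}h^W}\{f^W(w)-h^W(w)\},$$

where $f^W(w)=\sup_{y\in F}\{w(y)-f(y)\}$.

Singer [17, theorem 5.2] proved that $\alpha=\beta$, extending the theorem obtained for linear $w$ by himself [16] and by Toland [18]. Equivalently, for each $c\in R$ the sets

$$P_c=\{y\in\operatorname{dom}f\mid h(y)-f(y)>c\},\qquad D_c=\{w\in\operatorname{dom}h^W\mid f^W(w)-h^W(w)>c\}$$

are both empty or both non-empty. This does not tell us whether the two non-convex problems have the same number of peaks above a given level, or the same mountain pass values.

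The closest earlier work on this question is that of Zhang [21]. For Fenchel conjugation on Banach spaces, and under suitable assumptions on the convex functionals, he has shown that the primal and dual level sets are homotopy equivalent. He also obtains results on Morse critical points, which we do not treat. For general $W$, the comparisons known to us concern values, solutions and stationary points (see e.g. [14]). We shall see that for non-linear $W$ the homotopy equivalence can fail, and we shall identify the obstruction.

Assume from now on that $F$ and $W$ carry topologies such that

$$(y,w)\mapsto w(y)\ \text{ is continuous on } K\times K' \text{ for all compact } K\subseteq F,\ K'\subseteq W. \tag{1.1}$$

The discrete topologies always qualify. The domain of a proper functional $g$, and its subsets, are given the *graph topology*, induced by $x\mapsto(x,g(x))$. This applies to $P_c\subseteq\operatorname{dom}f$ and $D_c\subseteq\operatorname{dom}h^W$. It is the original topology when $g$ is continuous on its domain. Put

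$$Z_c=\{(y,w)\in\operatorname{dom}f\times\operatorname{dom}h^W\mid w(y)-f(y)-h^W(w)>c\}.$$

Since $h(y)=\sup_w\{w(y)-h^W(w)\}$, the two projections are surjections

$$P_c\longleftarrow Z_c\longrightarrow D_c. \tag{1.2}$$

**Definition 1.1.** Let $k\in\{-1,0,1,\dots,\infty\}$. The pair $(h,f)$ has *duality of order $k$* if, for all $c\in R$ and all base points, both surjections (1.2) induce bijections on $\pi_j$ for $0\le j\le k$.

**Remark 1.1.** a) Duality of order $-1$ is just the surjectivity in (1.2), which gives Singer's theorem.

b) The maps (1.2) commute with the inclusions between levels. Hence duality of order $\infty$ identifies the homology groups of all $P_c$ and $D_c$, together with the maps between them. In particular, it identifies all homological minimax values of $(P)$ and $(Q)$.

In §2 we characterize duality of order $k$ in general. In §3 we consider convex families $W$, including $W=F^*$, and we also strengthen the surrogate duality theorem [17, theorem 3.1] under additional assumptions. The main results are theorems 4.1 and 5.1. They show, for twisted $C^1$ couplings of compact domains and for the squared distance on closed manifolds, that preservation of connectedness for all $f,h\in\Gamma$ already forces preservation of homotopy type. Both properties are equivalent to Loeper's form [11] of the Ma–Trudinger–Wang condition [13], together with convexity of the domains.

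A space is *$k$-connected* if it is non-empty and its $\pi_j$ are trivial for $0\le j\le k$. For $k=\infty$ we say *weakly contractible*. Locally convex spaces are real and Hausdorff.

## §2. Homotopy duality in the general case

The idea of comparing two spaces through a relation between them goes back to Dowker [5]. We use it in the following form.

**Lemma 2.1.** *Let $X,Y$ be topological spaces, and let $Z\subseteq X\times Y$ meet each product of compact sets in a relatively open set. Suppose that every non-empty slice $\{y\mid (x,y)\in Z\}$ is $k$-connected. Then the projection of $Z$ onto its image in $X$ induces bijections on $\pi_j$ for $0\le j\le k$.*

**Proof.** A map is a *Serre microfibration* if every homotopy $H$ of a closed finite-dimensional ball in the base, with a prescribed lift at time $0$, can be lifted over some time interval $[0,\varepsilon]$. By [8, proposition 2.6], which extends [20, lemma 2.2], a Serre microfibration with $k$-connected fibres ($k<\infty$) is $(k+1)$-connected. In particular, it is bijective on $\pi_j$ for $j\le k$.

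Our projection is such a map. Indeed, if $(a_1,a_2)$ lifts $H(\cdot,0)$, then $(H(z,t),a_2(z))$ stays in a product of compact sets and belongs to $Z$ for $t=0$. By compactness of the ball, it belongs to $Z$ for all $z$ and all small $t$. The case $k=\infty$ follows from the finite cases. ∎

By the *sections* of $f$ and of $h^W$ we mean, respectively, the sets

$$\{y\in \operatorname{dom}f\mid w_0(y)-f(y)>a\},\qquad \{w\in\operatorname{dom}h^W\mid w(y_0)-h^W(w)>a\},$$

where $w_0\in W$, $y_0\in F$ and $a\in R$.

**Proposition 2.1.** *Let $f$ be proper and $h\in\Gamma$. If the non-empty sections of $f$ and of $h^W$ are $k$-connected, then $(h,f)$ has duality of order $k$.*

**Proof.** In the graph topologies, $w(y)-f(y)-h^W(w)$ is continuous on products of compact sets, by (1.1). The slices of $Z_c$ in the two directions are sections of $f$ and of $h^W$. Apply lemma 2.1 twice. ∎

**Remark 2.1.** Proposition 2.1 extends to the setting of [17], where $w,f,h$ take values in $[-\infty,+\infty]$. One uses lower addition throughout and admits $a=-\infty$ in the sections. The proof is unchanged, because lower addition is lower semi-continuous and commutes with suprema.

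**Theorem 2.1.** *Under (1.1), the two conditions below are equivalent:*

$1^\circ$. *Every pair $h,f\in\Gamma$ has duality of order $k$.*

$2^\circ$. *For every $f\in\Gamma$, the non-empty sections of $f$ and of $f^W$ are $k$-connected.*

**Proof.** $2^\circ\Rightarrow1^\circ$ follows from proposition 2.1.

$1^\circ\Rightarrow2^\circ$. Consider a non-empty section of $f$, given by $w_0$ and $a$. For $h=w_0$ this section is $P_a$, and $h^W(w_0)=0$. The map $y\mapsto(y,w_0)$ is a right inverse of $Z_a\to P_a$, so it is bijective on $\pi_j$ for $j\le k$. Its composition with $Z_a\to D_a$ is therefore bijective on these $\pi_j$. This composition is constant, so $P_a$ is $k$-connected.

For a section of $h^W$, given by $y_0$ and $a$, take $f(y)=\sup_w\{w(y)-w(y_0)\}$. Then $f\in\Gamma$, $f(y_0)=0$ and $f^W(w)=w(y_0)$. Thus the section is $D_a$, and the same argument applies to $w\mapsto(y_0,w)$. ∎

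## §3. Applications to convex families W

We first adapt Dugundji's extension formula [6] to graph topologies.

**Lemma 3.1.** *Let $C\ne\emptyset$ be a convex subset of a locally convex space $E$, and let $g:C\to R$ be convex and lower semi-continuous. Give $C$ the graph topology. Then every continuous map $a:A\to C$, with $A$ closed in a metric space $X$, extends continuously to $X$. In particular, $C$ is weakly contractible.*

**Proof.** We may assume $A\neq\emptyset$. As in [6], there are a locally finite partition of unity $(\varphi_i)$ on $X\setminus A$ and points $x_i\in A$ such that $d(x,x_i)\le5d(x,A)$ whenever $\varphi_i(x)>0$. Put $a(x)=\sum\varphi_i(x)a(x_i)$ for $x\notin A$. By local convexity this extension is continuous into $E$. Hence $g\circ a$ is lower semi-continuous, and it remains to prove upper semi-continuity.

At points of $A$, this follows from the continuity of $g\circ a$ on $A$ and from
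$$g(a(x))\le\max\{g(a(x_i))\mid\varphi_i(x)>0\}.$$
Near a point outside $A$ only finitely many indices occur. There it follows from the upper semi-continuity of finite convex functions on a simplex. ∎

In this section, $W$ is a convex subset of a linear subspace $E\subseteq R^F$. The space $E$ carries a locally convex topology for which the evaluations $w\mapsto w(y)$ are continuous, and (1.1) remains in force. We can now fix $f$, and the converse no longer refers to the maps (1.2).

**Theorem 3.1.** *For such $W$ and any proper $f$, the conditions below are equivalent:*

$1^\circ$. *$(h,f)$ has duality of order $k$ for every $h\in\Gamma$.*

$2^\circ$. *For all $h\in\Gamma$ and $c\in R$, if $D_c$ is weakly contractible, then $P_c$ is $k$-connected.*

$3^\circ$. *The non-empty sections of $f$ are $k$-connected.*

**Proof.** The functional $h^W$ is convex and lower semi-continuous. By lemma 3.1, all non-empty convex subsets of its domain, and in particular its non-empty sections, are weakly contractible. Thus proposition 2.1 gives $3^\circ\Rightarrow1^\circ$. Clearly $1^\circ\Rightarrow2^\circ$.

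$2^\circ\Rightarrow3^\circ$. A non-empty section of $f$ is a set $P_c$ for some $h=w_0\in W$. For this $h$,
$$D_c=\bigcup_{y\in P_c}\{w\in\operatorname{dom}h^W\mid w(y)-h^W(w)>c+f(y)\}.$$
The sets in this union are convex, open in the graph topology, and contain $w_0$.

Any union of $m$ sets with these three properties is weakly contractible. This follows by induction from the theorems of van Kampen, Mayer–Vietoris and Hurewicz, since the last set meets the union of the others in a union of $m-1$ such sets. Every compact subset of $D_c$ lies in a finite union, so $D_c$ is weakly contractible. Now apply $2^\circ$. ∎

**Corollary 3.1.** *Let $F$ be a locally convex space, let $W=F^*$ have the strong topology, and let $f,h$ be proper, lower semi-continuous and convex. Then $(h,f)$ has duality of order $\infty$. If $F$ is normed, then $P_c$ and $D_c$, with their graph topologies, are homotopy equivalent.*

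**Proof.** Compact sets are bounded, which gives (1.1). We have $h\in\Gamma$, and lemma 3.1 applies to the sections of $f$. So theorem 3.1 gives the first assertion.

If $F$ is normed, lemma 3.1 shows that $\operatorname{dom}f$ and $\operatorname{dom}h^W$ are metrizable absolute retracts. The sets $P_c$ and $D_c$ are open in them, since $h$ and $f^W$ are lower semi-continuous. They therefore have the homotopy type of CW complexes, and Whitehead's theorem applies. ∎

**Remark 3.1.** a) The graph topology is needed even in $R^2$. Let $B$ be the closed disc with centre $(0,1)$ and radius $1$. Put $f(y)=\min\{r\ge0\mid y\in rB\}$ on $B$, $f=+\infty$ elsewhere, and $h=\max(\frac14,2f-\frac34)$. Both are lower semi-continuous and convex, and
$$P_0=\{f<\tfrac14\}\cup\{\tfrac34<f\le1\}.$$
This set is disconnected in the graph topology. Hence $D_0$ is disconnected, and its topology is the Euclidean one, since $h^W$ is finite. But $P_0$ is path connected in the Euclidean topology: it contains $\partial B\ni0$, and each of its points is joined to $\partial B$ by a radial segment in $P_0$.

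b) If $f$ is the indicator functional of a set $G\subseteq F$, we obtain the problem $\sup h(G)$ of [17, theorem 5.1]. Condition $3^\circ$ then says that the non-empty sets $G\cap\{w>a\}$ are $k$-connected. For linear $w$ and $k=0$, this is a form of Banchoff's two-piece property [1].

Lemma 2.1 also applies to surrogate duality. For $G\ne\emptyset$ and $h:F\to[-\infty,+\infty]$, put
$$S_d=\{h\le d\},\qquad \sigma_d(w)=\sup w(S_d),\qquad \varphi_w(r)=\inf_{w(y)\ge r}h(y),\qquad \lambda(w)=\varphi_w(\sup w(G)).$$

**Proposition 3.1.** *Assume, as in [17, §3], that every $y\notin S_d$ satisfies $w(y)>\sigma_d(w)$ for some $w\in W$, and that $\lambda(w)=\sup\{\varphi_w(r)\mid r<\sup w(G)\}$ for all $w\in W$. Assume also that each $\sigma_d$ is upper semi-continuous, and that the non-empty sets $G\cap\{w>a\}$, $a\ge-\infty$, are $k$-connected. Then, for each $c\in R$, the subspaces $\{y\in G\mid h(y)>c\}$ of $F$ and $\{\lambda>c\}$ of $W$ have the same $\pi_j$ for $j\le k$.*

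**Proof.** Let $Z=\{(y,w)\in G\times W\mid w(y)>\sigma_d(w)\text{ for some }d>c\}$. Its image in $G$ is $\{h>c\}$.

If $(y,w)\in Z$, then $\sup w(G)>\sigma_d(w)$ for some $d>c$, so $\lambda(w)\ge d>c$. Conversely, if $\lambda(w)>c$, there are $r<\sup w(G)$ and $d>c$ with $\varphi_w(r)>d$. Then $\sigma_d(w)\le r$, so $(y,w)\in Z$ for some $y$. Thus the image of $Z$ in $W$ is $\{\lambda>c\}$.

The slices of $Z$ in $W$ are nested unions of convex sets, and its slices in $G$ have the form $G\cap\{w>a\}$. By (1.1) and the upper semi-continuity of $\sigma_d$, lemma 2.1 applies to both projections. ∎

## §4. Applications to differentiable families W

In this section and the next, $F$ and $W$ are compact metric spaces and $w(y)=b(y,w)$, with $b$ continuous. All members of $\Gamma$ and their conjugates are then finite and continuous, so the graph topologies are the original ones. The situation is symmetric: exchanging $F$ with $W$, and $(h,f)$ with $(f^W,h^W)$, exchanges $P_c$ with $D_c$.

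We begin by constructing test pairs. Given $w_0\in W$ and $y_1,\dots,y_m\in F$, put

$$\delta(y,w)=b(y,w)-b(y,w_0),\qquad \rho_i(w)=\max_{y\in F}\delta(y,w)-\delta(y_i,w)\ge0,$$

$$K=\{y\in F\mid \delta(y,w)\le\max_i\delta(y_i,w)\ \text{ for all } w\in W\}. \tag{4.1}$$

The set $K$ is compact and contains each $y_i$. It is a contact set of the kind used by Loeper [11].

**Lemma 4.1.** *There are $f,h\in\Gamma$ such that $D_{-\varepsilon}=\bigcup_i\{\rho_i<\varepsilon\}$ for all $\varepsilon>0$, and such that, if $K$ has at least $N$ components, then so has $P_{-\varepsilon}$ for all small $\varepsilon>0$.*

**Proof.** Put $g(w)=\max_i\delta(y_i,w)$, $f(y)=\max_w\{b(y,w)-g(w)\}$ and $h=b(\cdot,w_0)$. By definition $f^W\le g$. Since $f(y_i)\le b(y_i,w_0)$, also $f^W\ge g$. Hence $f^W-h^W=-\min_i\rho_i$, which is the first assertion.

Next, $h(y)-f(y)=-\max_w\{\delta(y,w)-g(w)\}$. Taking $w=w_0$ shows that this is at most $0$, and it vanishes exactly on $K$. Split $K$ into $N$ disjoint non-empty compact sets, and choose disjoint open neighbourhoods of them. For small $\varepsilon$, the set $P_{-\varepsilon}\supseteq K$ lies in the union of these neighbourhoods. ∎

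For the rest of this section we assume:

**(T)** $F,W\subset R^n$ are compact, and each is the closure of its interior. The function $b$ is $C^1$ near $F\times W$. The maps $p_w=\nabla_wb(\cdot,w):F\to R^n$ and $q_y=\nabla_yb(y,\cdot):W\to R^n$ are injective for all $w\in W$, $y\in F$ (the *twist* condition).

The key fact is that the dual sets of a test pair are contractible, whatever the shape of $K$.

**Lemma 4.2.** *Let $w_0$ and all $y_i$ be interior points, and write $p=p_{w_0}$.*

a) *$p(K)$ lies in the convex hull of the points $p(y_i)$.*

b) *$\bigcup_i\{\rho_i<\varepsilon\}$ is contractible for all small $\varepsilon>0$.*

**Proof.** a) Take $w=w_0+se$ in (4.1), divide by $s$, and let $s\downarrow0$. This gives $p(y)\cdot e\le\max_ip(y_i)\cdot e$ for all $y\in K$ and $e\in R^n$.

b) If $\rho_i(w)=0$, then $\delta(\cdot,w)$ has a maximum at the interior point $y_i$. So $q_{y_i}(w)=q_{y_i}(w_0)$, and $w=w_0$. By compactness, the sets $\{\rho_i<\varepsilon\}$ shrink to $\{w_0\}$ as $\varepsilon\downarrow0$. It therefore suffices to find $r>0$ such that $s\mapsto\rho_i(w_0+se)$ is non-decreasing on $[0,r]$ for every unit vector $e$. The union is then star-shaped about $w_0$ for small $\varepsilon$.

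By invariance of domain, $p(F)$ contains a closed ball of some radius $3\kappa>0$ about $p(y_i)$. Choose $r$ so that $|w-w_0|\le r$ implies $w\in W$ and $\max_F|p_w-p|\le\kappa/2$. The functions
$$\theta_y(s)=\delta(y,w_0+se)-\delta(y_i,w_0+se)\qquad(0\le s\le r)$$
satisfy
$$\theta_y(0)=0,\qquad |\theta_y'(s)-(p(y)-p(y_i))\cdot e|\le\kappa. \tag{4.2}$$
Taking $y$ with $p(y)=p(y_i)+3\kappa e$, we get $\rho_i(w_0+se)\ge2\kappa s$.

Now let $s>0$, and let $y$ satisfy $\theta_y(s)=\rho_i(w_0+se)$. By (4.2), $(p(y)-p(y_i))\cdot e\ge\kappa$, and hence $\theta_y'\ge0$ on $[0,r]$. For $s\le s'\le r$ we obtain
$$\rho_i(w_0+s'e)\ge\theta_y(s')\ge\theta_y(s)=\rho_i(w_0+se).\qquad ∎$$

We shall use Loeper's condition in the following form.

**(L$_F$)** For all $w_0,w\in W$, the set $p_{w_0}(F)$ is convex and the function $(b(\cdot,w)-b(\cdot,w_0))\circ p_{w_0}^{-1}$ is quasi-convex on it.

Condition (L$_W$) is obtained by exchanging the variables. Explicitly, (L$_F$) says that for $w_0\in W$, $y_1,y_2\in F$ and $t\in[0,1]$ there is $y\in F$ with
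$$p_{w_0}(y)=(1-t)p_{w_0}(y_1)+tp_{w_0}(y_2),\qquad \delta(y,\cdot)\le\max_{i=1,2}\delta(y_i,\cdot). \tag{4.3}$$
By compactness and continuity, it suffices to verify (4.3) for interior points $w_0,y_1,y_2$.

**Theorem 4.1.** *Under (T), the conditions below are equivalent:*

$1^\circ$. *Every pair $h,f\in\Gamma$ has duality of order $\infty$, and $P_c$ and $D_c$ are homotopy equivalent for all $c\in R$.*

$2^\circ$. *For all $h,f\in\Gamma$ and $c\in R$, the set $P_c$ is connected if and only if $D_c$ is connected.*

$3^\circ$. *(L$_F$) and (L$_W$) hold.*

**Proof.** Clearly $1^\circ\Rightarrow2^\circ$.

$2^\circ\Rightarrow3^\circ$. Let $w_0,y_1,y_2$ be interior points, and take $f,h$ from lemma 4.1. For small $\varepsilon$, the set $D_{-\varepsilon}$ is contractible by lemma 4.2 b), so $P_{-\varepsilon}$ is connected. By lemma 4.1, $K$ is connected. By lemma 4.2 a), $p(K)$ is a connected subset of the segment $[p(y_1),p(y_2)]$ containing both endpoints. It is thus the whole segment, which is (4.3). This proves (L$_F$), and (L$_W$) follows by symmetry.

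$3^\circ\Rightarrow1^\circ$. The map $p_{w_0}$ is a homeomorphism of $F$ onto a convex set. For $f\in\Gamma$, the function $(f-b(\cdot,w_0))\circ p_{w_0}^{-1}$ is a supremum of quasi-convex functions, so it is quasi-convex. Hence every section of $f$ is homeomorphic to a convex set. The same holds for $h^W$, and proposition 2.1 gives duality of order $\infty$. Finally, $P_c$ and $D_c$ are homeomorphic to relatively open subsets of compact convex sets, so Whitehead's theorem applies. ∎

**Remark 4.1.** a) Suppose that $b$ is $C^4$, that $\det\nabla^2_{yw}b\ne0$, and that all the sets $p_w(F)$, $q_y(W)$ are convex. By [11] and [9], the quasi-convexity in $3^\circ$ is then equivalent to the weak Ma–Trudinger–Wang condition (A3w) for the cost $-b$. In this case the validity of $1^\circ$ is decided by a pointwise inequality on the derivatives of $b$ of order at most four.

b) Let $F=W$ be the closed unit disc and $b((s,t),(u,v))=su+tv-\eta s^2v^2$, with $\eta>0$. Then (T) holds and $p_0$ is the identity. For $w_0=0$ and $w=(0,1)$, the function in (L$_F$) is $t-\eta s^2$, which is not quasi-convex. So an arbitrarily small polynomial perturbation of the Fenchel coupling destroys $2^\circ$.

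The next result shows that the discrepancy caused by a failure of quasi-convexity is unbounded.

**Proposition 4.1.** *Assume (T), with $b\in C^2$, $\det\nabla^2_{yw}b\ne0$, and all $p_w(F)$ convex. If (L$_F$) fails, then for every $N$ there are $h,f\in\Gamma$ and $c\in R$ such that $D_c$ is contractible and $P_c$ has at least $N$ components.*

**Proof.** Condition (4.3) fails for some interior points. The corresponding segment lies in the interior of $p_{w_0}(F)$. Its preimage is therefore an injective $C^1$ curve $\gamma:[0,1]\to\operatorname{int}F$ with $\gamma'\neq0$. Put $\mu(w)=\max_t\delta(\gamma(t),w)$. For $w$ in a non-empty open set $U\subseteq\operatorname{int}W$, this maximum is attained only in $(0,1)$.

The function $\mu$ is locally Lipschitz, hence differentiable almost everywhere in $U$. At a point of differentiability, every maximizer $t$ satisfies $p_w(\gamma(t))=\nabla\mu(w)$. So the maximizer $t(w)$ is unique, by (T). It also satisfies
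$$(q_{\gamma(t)}(w)-q_{\gamma(t)}(w_0))\cdot\gamma'(t)=0.$$
For fixed $t$ this equation defines a null set of $w$, because its left side has non-zero gradient in $w$. Consequently $t(w)$ takes infinitely many values.

Choose such values $t_1<\dots<t_{2N-1}$, and form $K$ from the points $\gamma(t_j)$ with $j$ odd. By lemma 4.2 a), $K\subseteq\gamma([0,1])$. For even $j$, the point $\gamma(t_j)$ is the unique maximizer of some $\delta(\cdot,w)$ on the curve, so it is not in $K$. Thus $K$ has at least $N$ components, and lemmas 4.1 and 4.2 b) finish the proof. ∎

## §5. The case of the squared Riemannian distance

Let $F=W=M$ be a smooth compact connected Riemannian manifold without boundary, and let $b=-d^2/2$. This coupling is not $C^1$. Moreover, $M$ itself is a section, so by theorem 2.1 the maps (1.2) cannot all be weak equivalences. We shall obtain the homotopy equivalences in another way.

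Put $I_x=\{p\in T_xM\mid d(x,\exp_xp)=|p|\}$. We use the following standard facts (see [4], [19]). The set $I_x$ is compact, and $sI_x\subseteq\operatorname{int}I_x$ for $0\le s<1$. The map $\exp_x$ is injective on $\operatorname{int}I_x$, and $b$ is smooth near $(x,\exp_xp)$ for $p\in\operatorname{int}I_x$. Finally, there is a constant $C$ such that
$$b(\exp_x\xi,\exp_xp)\ge b(x,\exp_xp)+\langle p,\xi\rangle-C|\xi|^2\qquad(x\in M,\ p\in I_x,\ \xi\in T_xM). \tag{5.1}$$

Loeper's condition, also called regularity of the cost (see [19, chapter 12], [7]), now reads:

**(L)** For all $x,z\in M$, the set $I_x$ is convex and $p\mapsto b(\exp_xp,z)-b(\exp_xp,x)$ is quasi-convex on it.

We need an elementary test for convexity.

**Lemma 5.1.** *Let $I$ be a compact neighbourhood of $0$ in a Euclidean space, star-shaped about $0$. Suppose that $[p,q]\subseteq I$ whenever $p,q\in I$ and $\langle p,q-p\rangle\ge0$. Then $I$ is convex.*

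**Proof.** Let $p_1,p_2\in I$, and let $m$ be the point of least norm in $[p_1,p_2]$. Since $\langle m,p_i-m\rangle\ge0$, it suffices to show that $m\in I$.

Suppose not. Then $m\ne0$, and $m$ is not an endpoint, so $\langle m,p_i\rangle=|m|^2$. Let $s\in(0,1)$ be the largest number with $sm\in I$. We have $\langle sm,p_i-sm\rangle>0$ for $i=1,2$. Hence, for small $\tau>0$, the point $q=(1-\tau)sm+\tau p_2$ lies in $I$ and satisfies $\langle q,p_1-q\rangle>0$. So $[q,p_1]\subseteq I$.

In the plane spanned by $p_1,p_2$, the points $q$ and $p_1$ lie on opposite sides of the line $Rm$. Both have inner product with $m$ greater than $s|m|^2$. Thus $[q,p_1]$ contains a point $s'm$ with $s'>s$, a contradiction. ∎

**Theorem 5.1.** *For $M$ and $b$ as above, the conditions below are equivalent:*

$1^\circ$. *For all $h,f\in\Gamma$ there are maps $\Phi_0,\Phi_1:M\to M$, each a uniform limit of homeomorphisms, such that*
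$$(h-f)\circ\Phi_0=(f^W-h^W)\circ\Phi_1. \tag{5.2}$$

$2^\circ$. *For all $h,f\in\Gamma$ and $c\in R$, the sets $P_c$ and $D_c$ are homotopy equivalent.*

$3^\circ$. *For all $h,f\in\Gamma$ and $c\in R$, the set $P_c$ is connected if and only if $D_c$ is connected.*

$4^\circ$. *(L) holds.*

**Proof.** $1^\circ\Rightarrow2^\circ$. By Lacher's theorems [10], a uniform limit $\Phi$ of homeomorphisms of a compact manifold is cell-like, and hence $\Phi:\Phi^{-1}(U)\to U$ is a homotopy equivalence for every open set $U$. By (5.2), $\Phi_0^{-1}(P_c)=\Phi_1^{-1}(D_c)$, and $2^\circ$ follows.

Clearly $2^\circ\Rightarrow3^\circ$.

$3^\circ\Rightarrow4^\circ$. Fix $x\in M$ and distinct $p_1,p_2\in\operatorname{int}I_x$. We use (4.1) with $w_0=x$ and $y_i=\exp_xp_i$, and first prove the analogue of lemma 4.2 b).

Suppose that $\rho_i(w)=0$. Write $w=\exp_{y_i}q$ and $x=\exp_{y_i}q_0$, with $q,q_0\in I_{y_i}$. By (5.1) and the smoothness of $b(\cdot,x)$ near $y_i$,
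$$0\ge\delta(\exp_{y_i}\xi,w)-\delta(y_i,w)\ge\langle q-q_0,\xi\rangle-O(|\xi|^2).$$
Hence $q=q_0$ and $w=x$. So the sets $\{\rho_i<\varepsilon\}$ shrink to $\{x\}$.

For a unit vector $e\in T_xM$, put $\rho(s)=\rho_i(\exp_xse)$. By (5.1), every function $s\mapsto b(y,\exp_xse)+Cs^2$ has an affine support at each point, so it is convex. Also, $b(y_i,\cdot)$ is smooth near $x$. Thus there are $r,C'>0$, independent of $e$, such that $\rho(s)+C's^2$ is convex on $[0,r]$.

Choose $\kappa>0$ such that $I_x$ contains the closed ball of radius $\kappa$ about $p_i$. Testing with $y=\exp_x(p_i+\kappa e)$ and using (5.1), we get $\rho(s)\ge\kappa s-O(s^2)$. As $\rho(0)=0$, all slopes of $\rho(s)+C's^2$ on $[0,r]$ are at least $\kappa$. So $\rho$ is non-decreasing on $[0,\min(r,\kappa/(2C'))]$.

For the pair of lemma 4.1 and small $\varepsilon$, the set $D_{-\varepsilon}$ is therefore star-shaped in normal coordinates at $x$. By $3^\circ$ and lemma 4.1, $K$ is connected.

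Let $\tilde K=\{p\in I_x\mid\exp_xp\in K\}$. This compact set contains $p_1,p_2$ and is mapped onto $K$. For $p\in\tilde K$, (5.1) and (4.1) give
$$\langle p,\xi\rangle-C|\xi|^2\le\delta(\exp_xp,\exp_x\xi)\le\max_i\langle p_i,\xi\rangle+O(|\xi|^2),$$
so $\tilde K\subseteq[p_1,p_2]$. If $\exp_x$ is injective on $\tilde K$, then $\tilde K$ is homeomorphic to $K$, and therefore
$$\tilde K=[p_1,p_2]. \tag{5.3}$$

Injectivity holds when $\langle p_1,p_2-p_1\rangle\ge0$. Indeed, $|p|$ is then strictly increasing along the segment, and $|p|=d(x,\exp_xp)$ on $\tilde K$. So $[p_1,p_2]\subseteq I_x$ in this case. Multiplying by $s<1$ and letting $s\uparrow1$, we extend this conclusion to $p_1,p_2\in I_x$. By lemma 5.1, $I_x$ is convex.

For arbitrary $p_1,p_2\in\operatorname{int}I_x$, the segment now lies in $\operatorname{int}I_x$, where $\exp_x$ is injective. So (5.3) always holds. This is the required quasi-convexity on $\operatorname{int}I_x$, and it extends to $I_x$ by continuity.

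$4^\circ\Rightarrow1^\circ$. We proceed in three steps. The first is Loeper's local-to-global principle [11]. The second uses the known idea that a solution of a Hamilton–Jacobi equation in both time directions is regular (see [2]).

*Step 1.* For $f\in\Gamma$, put
$$A(y)=\{p\in I_y\mid f(y)+f^W(\exp_yp)=-|p|^2/2\}.$$
These sets are non-empty, and their union is compact in $TM$. A vector $p\in I_y$ belongs to $A(y)$ exactly when
$$b(z,\exp_yp)-b(y,\exp_yp)\le f(z)-f(y)\qquad(z\in M).$$
So $A(y)$ is convex, by (L). We claim that, for $p\in T_yM$,
$$f(\exp_y\xi)\ge f(y)+\langle p,\xi\rangle-O(|\xi|^2)\quad\Longrightarrow\quad p\in A(y). \tag{5.4}$$

Let $e\in T_yM$, $y_s=\exp_y(se)$ and $q_s\in A(y_s)$. By (5.1), $f(y)\ge f(y_s)-s\langle q_s,\dot y_s\rangle-O(s^2)$. Together with the hypothesis of (5.4), this gives $\langle p,e\rangle\le\langle q_s,\dot y_s\rangle+O(s)$. Letting $s\downarrow0$ along a subsequence, we find $q\in A(y)$ with $\langle p,e\rangle\le\langle q,e\rangle$. As $e$ is arbitrary and $A(y)$ is compact and convex, $p\in A(y)$.

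*Step 2.* Put $Q_0f=f$ and
$$Q_tf(x)=\min_y\Big\{f(y)+\frac{d^2(y,x)}{2t}\Big\}\qquad(0<t\le1).$$
Since $f$ is Lipschitz, this is continuous on $[0,1]\times M$. Also $Q_1f=-f^W$. We claim that
$$Q_tf(x)=\max_z\Big\{-f^W(z)-\frac{d^2(x,z)}{2(1-t)}\Big\}\qquad(0<t<1). \tag{5.5}$$
The inequality $\ge$ follows from
$$f(y)+f^W(z)\ge-\frac{d^2(y,z)}2\ge-\frac{d^2(y,x)}{2t}-\frac{d^2(x,z)}{2(1-t)}.$$

For the converse, let $y$ attain the minimum defining $Q_tf(x)$, and write $x=\exp_y(tp)$ with $tp\in I_y$. Minimality and (5.1) give $f(\exp_y\xi)\ge f(y)+\langle p,\xi\rangle-C|\xi|^2/t$. By (5.4), $p\in A(y)$. For $z=\exp_yp$ we have $d(x,z)\le(1-t)|p|$, whence
$$-f^W(z)-\frac{d^2(x,z)}{2(1-t)}\ge f(y)+\frac{|p|^2}2-\frac{(1-t)|p|^2}2=Q_tf(x).$$
This proves (5.5).

By (5.1), the functions $d^2(y,\cdot)$ are uniformly semiconcave, and they are also uniformly Lipschitz. Hence $(t,x)\mapsto Q_tf(x)$ is locally semiconcave on $(0,1)\times M$ by its definition, and locally semiconvex by (5.5), both with linear modulus. A function with both properties is $C^1$ with locally Lipschitz differential [3, §3.3].

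Let $y=\exp_xq$, with $q\in I_x$, be a minimizer at $(t,x)$. The function $(t',x')\mapsto f(y)+d^2(y,x')/(2t')$ touches $Q_{t'}f(x')$ from above at $(t,x)$. By (5.1) it follows that $\nabla Q_tf(x)=-q/t$ and $\partial_tQ_tf(x)=-|q|^2/(2t^2)$. Moreover $|q|/t=|p|$, with $p\in I_y$ as above. Thus
$$\partial_tQ_tf+\tfrac12|\nabla Q_tf|^2=0,\qquad|\nabla Q_tf|\le\operatorname{diam}M. \tag{5.6}$$

*Step 3.* Put $u_t=Q_th-Q_tf$ and $V_t=\frac12(\nabla Q_th+\nabla Q_tf)$. Then $u_0=h-f$ and $u_1=f^W-h^W$. Subtracting the equations (5.6) for $h$ and $f$, we get
$$\partial_tu_t+\langle V_t,\nabla u_t\rangle=0\qquad(0<t<1).$$
The field $V$ is locally Lipschitz on $(0,1)\times M$. Its flow $\Phi_t$, normalized by $\Phi_{1/2}=\mathrm{id}$, consists of homeomorphisms of $M$ and satisfies $u_t\circ\Phi_t=u_{1/2}$. Since $|V|\le\operatorname{diam}M$, the maps $\Phi_t$ converge uniformly to maps $\Phi_0$ and $\Phi_1$ as $t\to0$ and $t\to1$. In the limit,
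$$u_0\circ\Phi_0=u_{1/2}=u_1\circ\Phi_1,$$
which is (5.2). ∎

**Remark 5.1.** a) Under (L), the homeomorphisms $\Psi_t=\Phi_{1-t}\circ\Phi_t^{-1}$ satisfy $(f^W-h^W)\circ\Psi_t\to h-f$ uniformly as $t\downarrow0$. So the two objectives agree up to a change of variables and an arbitrarily small error.

b) Condition (L) holds on round spheres [12]. It also holds on flat tori, where $I_x$ is a polytope and the function in (L) is a maximum of affine functions. It fails whenever some sectional curvature is negative [11]. On every closed manifold of the latter kind there are $h,f\in\Gamma$ and a level $c$ at which exactly one of $P_c$, $D_c$ is connected.

c) Condition (L) implies the weak Ma–Trudinger–Wang condition [11]. Conversely, the recent preprint [15] derives the global support property (5.4) from that condition when $\dim M\ge2$, and steps 2 and 3 use only (5.4). Granting [15], the conditions of theorem 5.1 are thus also equivalent to the weak Ma–Trudinger–Wang condition alone. None of our theorems depends on [15].
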